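\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\tran}{\mathrm{T}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\begin{document}
\title{The Exact Price of Resistance for High-Dimensional Shape Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
We determine how accurately the shape matrix of a $q$-dimensional elliptical distribution can be estimated when a fraction $\epsilon<1/2$ of the $n$ observations is arbitrary. For $q\ll n\ll q^2/\log^3q$, the minimax Frobenius risk is asymptotically the clean-sample risk $q^2/n$ multiplied by $(1+\sqrt\epsilon)/(1-\sqrt\epsilon)$ if $\epsilon\le1/4$, and by $2(1-\epsilon)/(1-2\epsilon)$ if $\epsilon\ge1/4$. For outliers chosen independently of the good data the factor is only $1/(1-\epsilon)$. For $\epsilon\le 1/4$ we also find the exact gain from regularizing towards the identity. Distribution-free estimators computable in polynomial time come arbitrarily close to these bounds. For $\epsilon\le1/8$, a trimmed spatial sign covariance matrix that does not use $\epsilon$ is asymptotically minimax. The same formulas hold for a high-dimensional normal mean.
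\end{abstract}

\section{Introduction}
A high breakdown point guarantees that an estimate of scatter stays bounded under contamination. It does not say whether the estimate is accurate. The distinction is especially sharp for regularized estimators. Tyler, Yi and Nordhausen \cite{TYN} show that regularized M-estimators of scatter, of which the spatial sign covariance matrix (SSCM) is a limiting case, can have breakdown point one about a fixed center. They also find that the most resistant of these estimators can be badly biased, and they propose a median based cross validation rule to balance fit against resistance. Their work raises a basic question. In the high-dimensional settings where regularization is used, how much accuracy must \emph{any} estimator give up in order to resist a given fraction of outliers, and can the best compromise be computed?

We answer this question for the finite sample contamination model of \cite{DH} used in \cite{TYN}, in which the bad points may depend on the good ones. The sample size is large relative to the dimension $q$, but small relative to the number of parameters $q(q+1)/2$. The minimax risk is then asymptotically $C(\epsilon)q^2/n$, where
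\begin{equation}\label{eq:C}
C(\epsilon)=\begin{cases}\dfrac{1+\sqrt\epsilon}{1-\sqrt\epsilon},&0\le\epsilon\le1/4,\\[10pt]
\dfrac{2(1-\epsilon)}{1-2\epsilon},&1/4\le\epsilon<1/2.\end{cases}
\end{equation}
Thus one percent of contamination raises the risk by $22$ percent, whereas discarding one percent of the data raises it by one percent. The change of formula at $\epsilon=1/4$ reflects a change in the form of the least favorable contamination.

Earlier work determines the risk under contamination up to constant factors. Minimax rates for scatter under Huber's gross error model \cite{Huber} are given in \cite{CGR}. Polynomial time estimators with small Frobenius error are given in \cite{DKK} for normal data and in \cite{Nov} for elliptical data, for small $\epsilon$ and $n$ of order at least $q^2$. For location, polynomial time estimators with breakdown point $1/2$ appear in \cite{ZJS,CSS}. The closest result to ours is that of Peng and Neykov \cite{PN}. They show that the minimax risk for a $D$-dimensional normal mean is of order $D/\{n(1-2\epsilon)\}+\epsilon^2\log\{e/(1-2\epsilon)\}$ for all $\epsilon<1/2$. Canonne et al.\ \cite{CHLLN} show that data dependent outliers are more harmful than independent ones in mean \emph{testing}, and note that the two have the same order of effect in estimation. Our results separate the two models in estimation as well. To our knowledge, the exact asymptotic risk under a fixed fraction of data dependent outliers was not previously known, even for the normal mean.

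The paper is organized as follows. Section \ref{Sec:prelim} describes the model and a geometric property of spatial signs. The minimax theorems are stated in Section \ref{Sec:main}. Section \ref{Sec:geom} solves the extremal problem behind them, and Section \ref{Sec:comp} gives the estimators. Section \ref{Sec:conc} discusses what remains open. The proofs are collected in an appendix.

\section{Preliminary concepts}\label{Sec:prelim}
We write $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ for the Euclidean or Frobenius norm and inner product, and $\|\cdot\|_{\op}$ for the operator norm. Throughout, $0<\epsilon<1/2$ is fixed, $\alpha=1-\epsilon$ and $\delta=1-2\epsilon$.

\subsection{Contamination}
Let $X=(x_1,\ldots,x_n)$ be a random sample. We observe $Z=(z_1,\ldots,z_n)$, where $z_i=x_i$ for at least $\alpha n$ indices. Under \emph{arbitrary contamination}, $Z$ is produced by any rule, possibly randomized, that may depend on $X$ and on its distribution. This covers both replacing and adding points, and our lower bounds only need the latter. Under \emph{independent contamination}, the positions and values of the bad points are independent of $X$, as in the gross error model. Estimators may use their own independent randomization.

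\subsection{Elliptical distributions and the risk}
The good data have the form $x=r\Sigma^{1/2}u$, where $u$ is uniform on the unit sphere of $\R^q$ and $r>0$ is independent of $u$ with an arbitrary distribution. The center is known and taken to be zero. The shape matrix $\Sigma$ is normalized to have trace $q$. For fixed $M>1$ and $\nu\ge0$, let
\[
\mathcal C_\nu=\{\Sigma>0:\ \tr\,\Sigma=q,\ \|\Sigma\|_{\op}\le M,\ \nu\|\Sigma-I_q\|^2\le q^2/n\}.
\]
The last condition is void when $\nu=0$. Otherwise it says that the shrinkage target $I_q$ is at least as accurate as an estimate based on $\nu n$ good observations. As is customary in the study of shrinkage \cite{LW,CWH}, we use Frobenius loss. The normalized maximum risk of an estimator is
\[
\mathcal R_\nu(\widehat\Sigma)=\frac n{q^2}\sup E\|\widehat\Sigma(Z)-\Sigma\|^2,
\]
where the supremum is over $\Sigma\in\mathcal C_\nu$, the distribution of $r$, and the contamination. Limits are taken as
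\begin{equation}\label{eq:regime}
q\to\infty,\qquad n/q\to\infty,\qquad a_n:=(n\log^3q/q^2)^{1/4}\to0 .
\end{equation}
Constants $c$ and $C$, written without an argument, depend only on fixed parameters such as $M$, $\epsilon$ and $\nu$.

\subsection{Spatial signs}
Let $y(x)=\sqrt n\,xx^\tran/x^\tran x$, with an arbitrary direction assigned to $x=0$. Put $\theta=E\,y(x)$ and $y_0=\sqrt n\,I_q/q$. The average of the $y(x_i)$ is $\sqrt n$ times the SSCM. The next lemma says that the good points are nearly the vertices of a regular simplex, and that they lie in nearly orthogonal directions from $\theta$.

\begin{lemma}\label{lem:gram}
Uniformly over $\mathcal C_\nu$, we have $\|\theta-\sqrt n\,\Sigma/q\|\to0$. With probability at least $1-n^{-2}$,
\[
\big\|\big(n^{-1}\ip{y(x_i)-\theta}{y(x_j)-\theta}\big)_{i,j\le n}-I_n\big\|_{\op}\le Ca_n^2
\]
and, if $\nu>0$, also $n^{-1}\sum_i\ip{y(x_i)-\theta}{y_0-\theta}^2\le Ca_n^4$.
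\end{lemma}

Consequently, if $\limsup\sup E\|\widehat\theta-\theta\|^2\le R$, then $\widehat\Sigma=q\widehat\theta/\sqrt n$ satisfies $\limsup\mathcal R_\nu(\widehat\Sigma)\le R$. All our shape estimators have this form and use only the $y(z_i)$, so they are distribution-free. Projecting them onto the closure of $\mathcal C_\nu$ can only reduce the loss.

\section{Accuracy versus resistance}\label{Sec:main}
Without contamination, $q$ times the SSCM has normalized risk tending to one. If the outliers all lie on one line, its normalized risk is of order $\epsilon^2n$, even though its breakdown point is one. Our main theorem gives the best that can be achieved.

\begin{theorem}\label{thm:main}
Under arbitrary contamination, for every $\epsilon<1/2$,
\[
\inf_{\widehat\Sigma}\mathcal R_0(\widehat\Sigma)\to C(\epsilon).
\]
The lower bound holds even if the good data are known to be normal.
\end{theorem}

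To describe the effect of regularization, define for $\epsilon\le1/4$
\begin{equation}\label{eq:R}
R(\epsilon,\nu)=\begin{cases}\dfrac{1-\epsilon}{(\sqrt{1+\nu}-\sqrt\epsilon)^2},&\epsilon(1+\nu)\le1,\\[10pt] 1/\nu,&\epsilon(1+\nu)\ge1,\end{cases}
\end{equation}
and let $R(\epsilon,0)=C(\epsilon)$ for $\epsilon>1/4$. Then $R(\epsilon,0)=C(\epsilon)$ for all $\epsilon$.

\begin{theorem}\label{thm:reg}
Under arbitrary contamination, for $\epsilon\le1/4$ and $\nu>0$, we have $\inf_{\widehat\Sigma}\mathcal R_\nu(\widehat\Sigma)\to R(\epsilon,\nu)$.
\end{theorem}

As $\epsilon\to0$, \eqref{eq:R} reduces to the familiar linear shrinkage risk $1/(1+\nu)$. When $\epsilon(1+\nu)\ge1$, the constant estimator $I_q$ is asymptotically minimax. The following benchmark shows that both this phenomenon and the $\sqrt\epsilon$ term are due to the dependence of the outliers on the good data.

\begin{theorem}\label{thm:ind}
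Under independent contamination, for $\epsilon<1/2$ and $\nu\ge0$, we have $\inf_{\widehat\Sigma}\mathcal R_\nu(\widehat\Sigma)\to1/(1-\epsilon+\nu)$.
\end{theorem}

\begin{table}[h]\centering
\caption{Limiting minimax risk for $\nu=0$, relative to an uncontaminated sample.}
\vspace{4pt}
\begin{tabular}{|l|cccccc|}\hline
$\epsilon$&0.01&0.05&0.10&0.25&0.40&0.45\\\hline
independent contamination&1.01&1.05&1.11&1.33&1.67&1.82\\
arbitrary contamination&1.22&1.58&1.92&3&6&11\\\hline
\end{tabular}
\end{table}

The argument also applies to location. For $\nu=0$ it gives the sharp form of the bound in \cite{PN} when $D\gg n$. For $\nu>0$ it extends Pinsker's theorem \cite{Pinsker} for a Euclidean ball to contaminated data.

\begin{theorem}\label{thm:loc}
Let the good data be $N(\xi,I_D)$ with $\nu\|\xi\|^2\le D/n$, where $n\to\infty$ and $D/n\to\infty$. Suppose $\nu=0$ or $\epsilon\le1/4$. Under arbitrary contamination, the minimax value of $E\|\widehat\xi-\xi\|^2$ is $\{R(\epsilon,\nu)+o(1)\}D/n$.
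\end{theorem}

\section{The geometry of contaminated samples}\label{Sec:geom}
By Lemma \ref{lem:gram}, the centroid of $pn$ good points is at squared distance about $1/p$ from $\theta$, and the centroids of disjoint groups lie in nearly orthogonal directions. This suggests an idealized problem.

A \emph{configuration} is a finite set $V$ of cells, with masses $p_a>0$ of total at most one, and points $y_a$, $a\in V$, in a Euclidean space. When $\nu>0$ it includes a further point $y_0$. An \emph{explanation} of the configuration is a pair $(J,\theta)$, with $J\subset V$ of mass $p(J)\ge\alpha$, such that
\begin{equation}\label{eq:expl}
\ip{y_a-\theta}{y_b-\theta}=\mathbf 1\{a=b\}/p_a\qquad(a,b\in J).
\end{equation}
When $\nu>0$ we also require $\|y_0-\theta\|^2\le1/\nu$ and $\ip{y_0-\theta}{y_a-\theta}=0$ for $a\in J$. A configuration may have many explanations, and an estimator has to be close to all of them.

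\begin{theorem}\label{thm:geom}
Suppose $\nu=0$ or $\epsilon\le1/4$, and let
\begin{equation}\label{eq:gamma}
\gamma=\min\Big\{1,\ \frac{\nu}{1+\nu-\sqrt{\epsilon(1+\nu)}}\Big\}.
\end{equation}
For every configuration there is a weighted average $\bar y$ of the $y_a$, $a\in V$, such that every explanation $(J,\theta)$ satisfies
\[
\|\gamma y_0+(1-\gamma)\bar y-\theta\|^2\le R(\epsilon,\nu).
\]
\end{theorem}

The center in Theorem \ref{thm:geom} is a weighted SSCM shrunk towards the identity, as are the distribution-free estimators in \cite{TYN}. Its weights, however, do not come from Mahalanobis distances. We join two cells by an edge when their distance shows that they cannot both be good, so that the outliers form a vertex cover of the resulting graph. The weights are a function of the fractional vertex cover of least norm. The decomposition of the graph that we use is classical in spirit; see \cite{NT,Fuj}.

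\begin{remark}
The least favorable contamination has two ingredients. For $\epsilon\le1/4$, the outliers are drawn from the Bayesian predictive distribution given the good points, so that the contaminated sample has exactly the marginal distribution of a clean one. They are coupled with $\Sigma$ so that they push the estimate further in the direction of the sampling error already present. The two errors then add in length rather than in squared length, which produces the $\sqrt\epsilon$ term. For $\epsilon>1/4$, part of the contamination is spent on a mirror image of a block of good points. Posterior resampling is used for lower bounds in \cite{PN}, and the ability of outliers to align with the sampling error is exploited in \cite{CHLLN}.
\end{remark}

\section{Computations}\label{Sec:comp}
In this section $y_i=y(z_i)$ for $1\le i\le n$.

\subsection{A polynomial time estimator}
As in \cite{HL,KSS}, we introduce indicator variables $w_1,\ldots,w_n$ for the good points, with $w_i^2=w_i$, and a variable $\mu$ standing for $\theta$. Let $N=N(w,\mu)$ be the symmetric matrix with entries
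\[
N_{ij}=w_iw_j\big(n^{-1}\ip{y_i-\mu}{y_j-\mu}-\mathbf 1\{i=j\}\big),\qquad 1\le i,j\le n .
\]
If $\nu>0$, border it with $N_{00}=0$ and $N_{0i}=n^{-1/2}w_i\ip{y_0-\mu}{y_i-\mu}$. For a tolerance $\tau>0$, consider the scalar and matrix polynomials
\begin{equation}\label{eq:gen}
1,\quad n^{-1}\textstyle\sum_iw_i-\alpha,\quad\tau I\pm N,\quad n-\|\mu\|^2,\quad1/\nu+\tau-\|y_0-\mu\|^2,
\end{equation}
the last being omitted if $\nu=0$. Call a linear functional $L$ on the polynomials of degree at most $d$ \emph{feasible} if $L(1)=1$ and $L(f^\tran Gf)\ge0$ for every $G$ in \eqref{eq:gen} and every polynomial vector $f$ with $2\deg f+\deg G\le d$. This is the moment relaxation of \cite{Las}. Let $\widehat L$ be a feasible functional maximizing the concave function
\[
\Var(L)=L(\|\mu\|^2)-\|L(\mu)\|^2,
\]
and put $\widehat\Sigma_{d,\tau}=q\widehat L(\mu)/\sqrt n$. If there is no feasible functional, put $\widehat\Sigma_{d,\tau}=I_q$. For fixed $d$ this is a semidefinite program of size polynomial in $n$.

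\begin{theorem}\label{thm:sdp}
Suppose $\nu=0$ or $\epsilon\le1/4$. For every $\eta>0$ there are $d$ and $\tau$, depending only on $(\epsilon,\nu,\eta)$, such that under arbitrary contamination
\[
\limsup\mathcal R_\nu(\widehat\Sigma_{d,\tau})\le R(\epsilon,\nu)+\eta .
\]
\end{theorem}

\subsection{A trimmed spatial sign covariance matrix}
For moderate contamination a much simpler procedure suffices. Start with $W=\{1,\ldots,n\}$ and repeat the following steps.
\begin{enumerate}
\item Form the matrix of squared cosines of the angles between $z_i$ and $z_j$, $i,j\in W$. Set its diagonal to zero, and then center its rows and columns. Call the result $Q$.
\item If $\|Q\|_{\op}\le a_n$, stop, and let $\widehat\Sigma_{\rm tr}$ be $q$ times the SSCM of $\{z_i:i\in W\}$.
\item Otherwise take a unit eigenvector $f$ of $Q$ for an eigenvalue of largest absolute value. Delete one index from $W$, choosing $i$ with probability $f_i^2$.
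\end{enumerate}
This is a filter in the sense of \cite{DKK}, and a related filter is used for mean testing in \cite{CHLLN}. It is essential here that negative eigenvalues also trigger deletions. On a clean sample nothing is deleted, with probability tending to one.

\begin{theorem}\label{thm:trim}
Under arbitrary contamination, $\mathcal R_0(\widehat\Sigma_{\rm tr})\to C(\epsilon)$ for every $\epsilon\le1/8$.
\end{theorem}

\subsection{Cross validation under independent contamination}\label{Sec:cv}
The bound of Theorem \ref{thm:ind} is attained by extending the robust validation idea of \cite{TYN} from one tuning parameter to all of the observation weights. Hold out $n_v=\lceil a_nn\rceil$ points at random. Let $P$ be the orthogonal projection onto the span of $y_0$ and the remaining $y_i$. Estimate $\theta$ by a robust mean of the projected validation points $Py_i$.

For the last step we use the following result of \cite{ZJS}, with $\sigma=a_n$ and $\epsilon'=(\epsilon+1/2)/2$. Suppose all but a fraction $\epsilon'<1/2$ of a finite set of points form a subset whose covariance matrix is at most $\sigma^2I$. Then a polynomial time filter returns a weighted average of the points that is within a constant multiple of $\sigma$ of the mean of that subset, the constant depending only on $\epsilon'$.

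\section{Concluding remarks and future directions}\label{Sec:conc}
In the range \eqref{eq:regime}, the compromise between fit and resistance has an exact solution up to the breakdown point. Neither the absence of moment assumptions nor a restriction to polynomial time changes it. Formula \eqref{eq:gamma} also indicates that contamination calls for more shrinkage: the usual intensity $\nu/(1+\nu)$ is divided by $1-\sqrt{\epsilon/(1+\nu)}$ and capped at one.

Several questions are not settled here. For $\epsilon>1/4$ and $\nu>0$ we have the lower bound \eqref{eq:bayes} but no matching upper bound. The degree in Theorem \ref{thm:sdp} comes from a compactness argument, so that estimator is not a practical proposal, and a simple minimax procedure for $\epsilon>1/8$ would be valuable. We have also assumed a known center and a bounded largest eigenvalue, and our lower bound does not cover $n$ proportional to $q$.

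\section*{Appendix: Proofs}

\subsection*{\small\emph{Proof of Lemma \ref{lem:gram}}}
We write $\|\cdot\|_p$ for the $L^p$ norm of a real random variable.

\medskip\noindent\textbf{Part a:} Since $y(x)$ does not depend on $r$, we may take $x\sim N(0,\Sigma)$. Let $Y=q\,xx^\tran/x^\tran x$ and $e=Y-EY$, so that $y(x)-\theta=\sqrt n\,e/q$. For a symmetric $A$ with $\|A\|=1$,
\[
\ip{Y-\Sigma}{A}=\frac{x^\tran A_0x}{x^\tran x/q},\qquad A_0=A-\frac{\tr(A\Sigma)}qI_q .
\]
Here $\tr(A_0\Sigma)=0$ and $\|A_0\|\le1+M$. The standard bounds for Gaussian quadratic forms give $\|x^\tran A_0x\|_p\le Cp$ and $\Pr(x^\tran x<q/2)\le\exp(-cq)$. As $\|Y-\Sigma\|\le2q$, it follows that
\[
\|\ip{Y-\Sigma}A\|_p\le Cp+2q\exp(-cq/p)\le C'p\qquad(p\ge1).
\]
Hence $\|EY-\Sigma\|\le C$, which proves the first assertion. Moreover,
\begin{equation}\label{eq:mom}
\|\ip eA\|_p\le Cp\|A\|\ \text{ for all }A,\qquad\|e\|=q+O(\sqrt q)\ \text{ surely}.
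\end{equation}

\noindent\textbf{Part b:} We use the matrix Rosenthal inequality \cite[Theorem A.1]{CGT}. For independent positive semidefinite $W_i$ of order $n\ge3$, $s\ge1$ and $p\ge\max(s,2\log n)$, it states that
\[
\big\|\,\|{\textstyle\sum_i}W_i\|_{\op}\big\|_s^{1/2}\le\|{\textstyle\sum_i}EW_i\|_{\op}^{1/2}+C\sqrt p\,\big\|\max_i\|W_i\|_{\op}\big\|_s^{1/2}.
\]
Fix $p=4\log n$, and let $B$ be a fixed linear map from the symmetric matrices to $\R^n$. By \eqref{eq:mom} and Minkowski's inequality, $\|\,\|Be\|\,\|_p\le Cp\|B\|$. Taking $W_i=(Be_i)(Be_i)^\tran$ and $s=p/2$, and noting that $n^{1/p}$ is bounded, we obtain for $k\le n$
\begin{equation}\label{eq:ros}
\big\|\,\|[Be_1\cdots Be_k]\|_{\op}\big\|_p\le C\big(\sqrt k\,\|B\|_{\op}+p^{3/2}\|B\|\big).
\end{equation}

\noindent\textbf{Part c:} Let $H$ be the matrix $(\ip{e_i}{e_j})$ with its diagonal set to zero, and let $b=\|\,\|H\|_{\op}\|_p$. The matrix $H$ is four times the average, over all subsets $U$ of the indices, of its $U\times U^c$ block. To bound such a block, condition on $(e_i)_{i\in U}$ and apply \eqref{eq:ros} with $B=(\ip{e_i}{\cdot})_{i\in U}$. Since $\|B\|\le2q\sqrt n$ and $\|B\|_{\op}^2\le4q^2+\|H\|_{\op}$, this gives $b\le C(\sqrt{nb}+p^{3/2}q\sqrt n)$. Therefore $b\le Cq^2a_n^2$.

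The diagonal entries satisfy $\|e_i\|^2/q^2=1+O(q^{-1/2})=1+O(a_n^2)$. If $\nu>0$, then $\|y_0-\theta\|$ is bounded, so by \eqref{eq:mom} the last quantity in the lemma has $L^p$ norm at most $Cp^2n/q^2\le Ca_n^4$. Markov's inequality completes the proof. \qed

\subsection*{\small\emph{Proof of Theorem \ref{thm:geom}}}
\textbf{Part a: a scalar inequality.} Put $\beta=1+\nu$. If $\epsilon>1/4$, so that $\nu=0$, let $T=1/\delta$ and $h=1$. If $\epsilon\le1/4$, let
\[
t_0=\sqrt{\epsilon/\beta},\qquad T=\frac{2t_0}{1-t_0},\qquad h=\frac{1+t_0-4\epsilon}{2\beta t_0(1-t_0)} .
\]
In the second case $T/(T+h)=4\epsilon/(1+t_0)$. The quantity $(T+h)\delta-h$ equals $\delta$ in the first case and $t_0$ in the second, so it is positive. We claim that for each $0\le u\le\epsilon$ there is a $t>0$ such that, for all $0\le m\le\epsilon$,
\begin{equation}\label{eq:key}
t+\frac{(1+t)^2m}{t(\alpha+\nu-u)}\le(T+h)(\delta+2m)-h+\frac{2hu}{1-2u}.
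\end{equation}

For $\epsilon>1/4$, take $t=\delta/(1-2u)$. Then $1+t=2(\alpha-u)/(1-2u)$, and the left side equals
\[
\Big(T+1+\frac{2u}{1-2u}\Big)(\delta+2m)-1 .
\]
Now use $\delta+2m\le1$.

For $\epsilon\le1/4$, put $s=\sqrt\epsilon$, $b=\sqrt\beta$ and $v=\sqrt{\beta-u}$, and take $t=s/v$. Note that $2h\ge1/\{b(b-s)\}\ge1/\beta$. Both sides of \eqref{eq:key} are affine in $m$, so it suffices to check the endpoints. At $m=0$,
\[
t-t_0\le\frac{t_0u}{\beta-u}\le\frac{2hu}{1-2u}.
\]
At $m=\epsilon$ the left side is $2s/(v-s)$, which exceeds $T=2s/(b-s)$ by
\[
\frac{2su}{(b+v)(v-s)(b-s)}\le\frac{2hu}{(1+v/b)(v-1/2)} .
\]
Both $v$ and $v/b$ are at least $v_1=\sqrt{1-u}$, and $(1+v_1)(v_1-1/2)\ge1-3u/2$. This proves \eqref{eq:key}.

\medskip\noindent\textbf{Part b: the graph.} Discard the cells that occur in no explanation. Suppose first that $\nu>0$. Any two explanations share a cell $a$, and $\|y_0-y_a\|^2=\|y_0-\theta\|^2+1/p_a$. Thus $\|y_0-\theta\|^2$ is the same for all explanations. By moving $y_0$ in a new orthogonal direction we may assume that it equals $1/\nu$; this can only increase the distance to be bounded. We then treat $0$ as an extra cell of mass $p_0=\nu$, so that \eqref{eq:expl} holds on $J\cup\{0\}$. If $\nu=0$, the cell $0$ is omitted in what follows.

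Write $\int f=\sum_ap_af_a$. Join $a\ne b$ by an edge if $\|y_a-y_b\|^2\ne1/p_a+1/p_b$. The cell $0$ is isolated. Fix an explanation $(J,\theta)$, and note that $J$ is an independent set. Let $g_a=\|y_a-\theta\|^2-1/p_a$, which vanishes on $J\cup\{0\}$.

For real $\lambda_a$ with sum one,
\[
\|{\textstyle\sum_a}\lambda_ay_a-\theta\|^2={\textstyle\sum_a}\lambda_a\|y_a-\theta\|^2-\tfrac12{\textstyle\sum_{a,b}}\lambda_a\lambda_b\|y_a-y_b\|^2 .
\]
So if $f$ is supported on an independent set and $\int f=1$, then
\begin{equation}\label{eq:id}
\Big\|\int fy-\theta\Big\|^2=\int f^2+\int fg .
\end{equation}
Let $\Delta$ be an independent set with mass $j>0$ inside $J\cup\{0\}$ and mass $m$ outside it. Take $f=(1+t)/j$ on the first part and $f=-t/m$ on the second. Since \eqref{eq:id} is nonnegative,
\begin{equation}\label{eq:simplex}
\int_\Delta g\le t+\frac{(1+t)^2m}{tj}\qquad\text{for all }t>0 .
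\end{equation}
This is trivially true when $m=0$.

\medskip\noindent\textbf{Part c: the fractional cover.} Let $\rho$ minimize $\int_V\rho^2$ subject to $\rho_a+\rho_b\ge1$ on every edge. By the Karush--Kuhn--Tucker conditions, $p_a\rho_a=\sum_b\phi_{ab}$, where the $\phi_{ab}=\phi_{ba}\ge0$ are supported on the edges with $\rho_a+\rho_b=1$. In particular $0\le\rho\le1$. For $r\le1/2$, the flow $\phi$ links the level set $\{\rho=1-r\}$ only to $\{\rho=r\}$, and conversely. It never links two cells of $J$. Therefore
\begin{equation}\label{eq:flow}
\begin{aligned}
(1-r)\,p\{\rho=1-r\}&=r\,p\{\rho=r\},\\
(1-r)\,p(\{\rho=1-r\}\cap J)&\le r\,p(\{\rho=r\}\setminus J).
\end{aligned}
\end{equation}
Let $A=\{\rho<1/2\}$ and $B=\{\rho>1/2\}$. On $A$ define $\kappa=1-\rho/(1-\rho)\in(0,1]$, and let $S=\int_A\kappa$. By the first line of \eqref{eq:flow},
\[
p(B)=\int_A(1-\kappa),\qquad S=p(A)-p(B)\le1-2p(B).
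\]
Next split $p(J)-p(V\setminus J)\ge\delta$ according to the levels of $\rho$. By \eqref{eq:flow}, the level $1/2$ contributes at most zero and $p(B\cap J)\le\int_{A\setminus J}(1-\kappa)$. Hence $\delta\le S-2p(A\setminus J)+2p(B\cap J)$ gives
\begin{equation}\label{eq:budget}
\delta+2\int_{A\setminus J}\kappa\le S .
\end{equation}

For $r<1/2$ let $A_r=\{\rho\le r\}$ and $B_r=\{\rho\ge1-r\}$. All neighbors of $A_r$ lie in $B_r$, so $\Delta=A_r\cup(J\setminus B_r)\cup\{0\}$ is independent. Put $m=p(A_r\setminus J)$ and $u=p(B_r\cap J)$. Then
\[
u\le\int_{A_r\setminus J}(1-\kappa)\le m\le\epsilon,\qquad1-2u\ge S,\qquad j\ge\alpha+\nu-u .
\]
Set $F=(T+h)S/h$. Combining \eqref{eq:simplex} with \eqref{eq:key} yields
\begin{equation}\label{eq:level}
\int_{A_r}g\le(T+h)\delta-h+\frac{2h}S\int_{A_r\setminus J}(F+1-\kappa).
\end{equation}

\noindent\textbf{Part d: the weights.} Define
\[
\omega=\frac{F\kappa}{F+1-\kappa}\ \text{ on }A,\qquad\Omega=\int_A\omega,\qquad f=\omega/\Omega,\qquad\bar y=\int_Afy .
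\]
These depend only on the configuration, and not on $(J,\theta)$. We have $0<\omega\le\kappa\le1$, and $\omega$ is a decreasing function of $\rho$. For $0<z<1$, the set $\{\omega>z\}$ is therefore some $A_r$ or is empty, and \eqref{eq:level} holds for it in either case. Integrating over $z$ and using \eqref{eq:budget},
\begin{equation}\label{eq:wg}
\int\omega g\le(T+h)\Big(\delta+2\int_{A\setminus J}\kappa\Big)-h\le(T+h)S-h=h(F-1).
\end{equation}
Also $\omega^2\le\kappa\omega=(F+1)\omega-F\kappa$, so $\int\omega^2\le(F+1)\Omega-FS$. It follows that
\begin{equation}\label{eq:h}
h\int f^2+\int fg\le hF\Big(\frac2\Omega-\frac S{\Omega^2}\Big)\le\frac{hF}S=h+T .
\end{equation}
If $\epsilon>1/4$, then $h=1$ and $1+T=C(\epsilon)$, so \eqref{eq:id} and \eqref{eq:h} prove the theorem.

Now let $\epsilon\le1/4$. Since $\kappa-\omega\le(1-\kappa)/F$, we have $S-\Omega\le(1-S)/(2F)$. Since $S\ge\delta\ge1/2$, we have $T\le2hF$. Thus \eqref{eq:wg} gives
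\[
\int\omega g\le TS-h(1-S)\le T\Omega,
\]
that is, $\int fg\le T$. Interpolating between this and \eqref{eq:h} gives $\lambda\int f^2+\int fg\le\lambda+T$ for all $0\le\lambda\le h$. The value
\[
\lambda=1-\gamma=\frac{(1-\beta t_0)_+}{\beta(1-t_0)}
\]
is at most $h$ because $t_0\le1/2\le\delta$. Applying \eqref{eq:id} on $A\cup\{0\}$,
\[
\|\gamma y_0+\lambda\bar y-\theta\|^2=\frac{\gamma^2}\nu+\lambda^2\int f^2+\lambda\int fg\le\frac{\gamma^2}\nu+\lambda^2+\lambda T=R(\epsilon,\nu),
\]
where the term $\gamma^2/\nu$ is absent if $\nu=0$. \qed

\subsection*{\small\emph{Proof of Theorem \ref{thm:sdp}}}
Write $R=R(\epsilon,\nu)$. Fix an integer $K\ge2$ and a small $\zeta>0$. We show that Theorem \ref{thm:geom}, applied to $K$ explanations, has a sum of squares proof whose degree does not depend on $n$, $q$ or the data.

\medskip\noindent\textbf{Part a:} Take $K$ copies $(w^k,\mu^k)$ of the variables, and let $\tau\le1$. Write $P\preceq P'$ if $P'-P$ is a sum of terms $f^\tran Gf$, where $G$ is a copy of one of the polynomials \eqref{eq:gen} and $\deg f$ is bounded in terms of $K$. This relation is preserved under multiplication by sums of squares of bounded degree. For nonempty $a\subset\{1,\ldots,K\}$ define
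\[
\chi_a(i)=\prod_{k\in a}w_i^k\prod_{k\notin a}(1-w_i^k),\qquad p_a=\frac1n\sum_i\chi_a(i),\qquad v_a=\frac1n\sum_i\chi_a(i)(y_i-\mu^1).
\]
Let $b_k=\mu^k-\mu^1$, $u_{ak}=v_a-p_ab_k$ and, if $\nu>0$, $b_0=y_0-\mu^1$. Let $\pi$ be the vector consisting of the $p_a$ and the entries of the Gram matrix of the $v_a$ and $b_k$. Its length is bounded in terms of $K$. Each of the following is a polynomial inequality in $\pi$, and we claim that each holds in the sense of $\preceq$.
\begin{itemize}
\item[i)] $p_a\ge0$, $\sum_ap_a\le1$, and $\sum_{a\ni k}p_a\ge\alpha$.
\item[ii)] The principal minors of the Gram matrix are nonnegative.
\item[iii)] $\pm(\ip{u_{ak}}{u_{a'k}}-p_a\mathbf 1\{a=a'\})\le\tau$ for $k\in a\cap a'$.
\item[iv)] If $\nu>0$, then $\|b_0-b_k\|^2\le1/\nu+\tau$, and $\pm\ip{b_0-b_k}{u_{ak}}\le\tau$ for $k\in a$.
\item[v)] $\|\pi\|^2\le C_K$, a constant depending only on $K$, $\epsilon$ and $\nu$.
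\end{itemize}
Statement i) follows from $\chi_a(i)^2=\chi_a(i)$ and \eqref{eq:gen}, and ii) from the Cauchy--Binet formula. For iii) and iv), use the identity
\[
(f+g)^\tran(\tau I\pm N)(f+g)+(f-g)^\tran(\tau I\mp N)(f-g)=2\tau(\|f\|^2+\|g\|^2)\pm4f^\tran Ng
\]
with $N=N(w^k,\mu^k)$. Take $f$ and $g$ from among the vectors $\chi_a/\sqrt n$, $a\ni k$, and the unit vector of index $0$. Each of these has squared norm $\preceq1$.

For v), first note that $\pm P\preceq c$ implies $P^2\preceq c^2$, because
\[
2c(c^2-P^2)=(c+P)^2(c-P)+(c-P)^2(c+P).
\]
Thus $p_a^2\preceq1$, and it suffices to bound the squared norms of the vectors. By iii), $\|u_{ak}\|^2\preceq2$ for $k\in a$. By i), $j=\sum_{a\ni1,k}p_a\succeq\delta$, so $j^2-\delta^2=(j-\delta)^2+2\delta(j-\delta)\succeq0$. Hence
\[
\delta^2\|b_k\|^2\preceq\|jb_k\|^2=\Big\|\sum_{a\ni1,k}(u_{a1}-u_{ak})\Big\|^2,
\]
which is bounded. The bounds for $v_a=u_{ak}+p_ab_k$ follow, and iv) bounds $b_0$.

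\medskip\noindent\textbf{Part b:} Let $\mathcal K_\tau$ be the compact set of real vectors $\pi$ satisfying i)--v), and let
\[
\Psi(\pi)=K^{-2}\sum_{1\le k<l\le K}\|b_k-b_l\|^2=\min_z\frac1K\sum_{k=1}^K\|b_k-z\|^2 .
\]
By ii), each point of $\mathcal K_0$ is realized by vectors in a Euclidean space. The cells with $p_a>0$ and the points $v_a/p_a$, together with $b_0$, then form a configuration with explanations $(\{a:a\ni k\},b_k)$. By Theorem \ref{thm:geom}, $\Psi\le R$ on $\mathcal K_0$. By compactness, we can fix $\tau>0$ such that $\Psi<R+\zeta$ on $\mathcal K_\tau$.

Putinar's theorem \cite{Put} states that if a polynomial is strictly positive on a set $\{P_1\ge0,\ldots,P_l\ge0\}$, and one of the $P_i$ has the form $C-\|\pi\|^2$, then it equals $\sigma_0+\sum_i\sigma_iP_i$ for some sums of squares $\sigma_i$. Apply this to $R+\zeta-\Psi$ on $\mathcal K_\tau$, and substitute the expressions from Part a. This writes $R+\zeta-\Psi$ as a sum of terms $f^\tran Gf$ with $\deg f\le d_0$, where $d_0$ depends only on $K,\zeta,\epsilon,\nu$. Take $d=2d_0+4$.

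If $L$ is feasible, then the product functional $L^{\otimes K}$ is nonnegative on each such term, since the corresponding quadratic form in $f$ is a Kronecker product of positive semidefinite forms. As $L^{\otimes K}(\|\mu^k-\mu^l\|^2)=2\Var(L)$ for $k\ne l$, the supremum $V^*$ of $\Var(L)$ over feasible $L$ satisfies
\[
(1-1/K)V^*\le R+\zeta .
\]

\noindent\textbf{Part c:} On the event of Lemma \ref{lem:gram}, and for large $n$, evaluation at $\mu=\theta$ and the true indicators is a feasible functional $L_0$. Suppose only that $\Var(\widehat L)\ge V^*-\zeta^2$. Then
\[
V^*\ge\Var\{(1-\zeta)\widehat L+\zeta L_0\}=(1-\zeta)\Var(\widehat L)+\zeta(1-\zeta)\|\widehat L(\mu)-\theta\|^2,
\]
so $\|\widehat L(\mu)-\theta\|^2\le(V^*+\zeta)/(1-\zeta)$. Off that event the squared error is at most $4n$, which contributes $O(1/n)$ to the risk. Taking $K$ large and $\zeta$ small proves the theorem.

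Finite precision causes no difficulty. Relaxing each semidefinite constraint by $2^{-n}I$ allows the ellipsoid method to find such an $\widehat L$ in polynomial time. This changes the bounds by $o(1)$, because the identity in Part b has polynomially many terms, with polynomially bounded coefficients. \qed

\subsection*{\small\emph{Proof of Theorems \ref{thm:main} and \ref{thm:reg}}}
The upper bounds follow from Theorem \ref{thm:sdp}. For the lower bounds, let $\nu>0$ and give $\Sigma^{-1}$ the Wishart prior with $\nu n$ degrees of freedom and mean $I_q$. A \emph{marginal sample} is obtained by drawing $\Sigma$ from the prior and then drawing independent $N(0,\Sigma)$ observations. Rounding of sample sizes is asymptotically negligible and is ignored. For an index set $J$ of size $jn$, let
\[
S_J=\frac1{jn}\sum_{i\in J}x_ix_i^\tran,\qquad M_J=\frac{\nu I_q+jS_J}{\nu+j},\qquad M_\emptyset=I_q .
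\]
Write $U\simeq U'$ if $\|U-U'\|=o_P(q/\sqrt n)$. A GOE matrix $G$ is symmetric, with independent $N(0,1)$ entries above the diagonal and $N(0,2)$ entries on it. It satisfies $\|G\|/q\to1$ in probability.

\medskip\noindent\textbf{Part a: two couplings.} Let $X_J$ be a marginal sample of size $jn$, $j\ge0$, and let $G$ be an independent GOE matrix. We claim that each of the following can be generated from $(X_J,G)$ and further independent randomness.
\begin{itemize}
\item[(A)] A matrix $\Sigma$ which has the posterior distribution given $X_J$, and satisfies $\Sigma\simeq M_J+G/\sqrt{(\nu+j)n}$.
\item[(B)] A block $X_O$ of size $mn$, $m>0$, such that $(X_J,X_O)$ is a marginal sample and $S_O\simeq M_J+\{1/(\nu+j)+1/m\}^{1/2}G/\sqrt n$.
\end{itemize}
For $k$ proportional to $n$, let $\Lambda$ be lower triangular with $\Lambda_{il}=G_{il}/\sqrt k$ for $i>l$. Choose $\sqrt k(1+\Lambda_{ii})$ to be the $\chi_{k-i+1}$ quantile transform of $G_{ii}$. By Bartlett's decomposition, $\Phi_k(G)=(I_q+\Lambda)(I_q+\Lambda)^\tran$ is Wishart with $k$ degrees of freedom and mean $I_q$. Since $q/n\to0$, we have $\|\Lambda\|_{\op}=o_P(1)$, $\|\Lambda\|=O_P(q/\sqrt n)$ and $\sum_i\Lambda_{ii}^2=O_P(q/n+q^3/n^2)=o_P(q^2/n)$. Hence
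\[
\Phi_k(G)\simeq I_q+G/\sqrt k,\qquad\|\Phi_k(G)-I_q\|_{\op}=o_P(1).
\]
The second relation shows that a draw from the prior, and also $M_J$, is $I_q+o_P(1)$ in operator norm.

The posterior of $\Sigma^{-1}$ is Wishart with $k=(\nu+j)n$ degrees of freedom and mean $M_J^{-1}$. So $\Sigma=M_J^{1/2}\Phi_k(-G)^{-1}M_J^{1/2}$ proves (A). For (B), take independent GOE matrices $G_1$ and $G_2$. Generate $\Sigma'$ from $G_1$ by (A), and set $S_O=\Sigma'^{1/2}\Phi_{mn}(G_2)\Sigma'^{1/2}$. Draw $X_O$ from the distribution of a $N(0,\Sigma')$ sample given $S_O$. Then
\[
S_O\simeq M_J+G_1/\sqrt{(\nu+j)n}+G_2/\sqrt{mn}.
\]
The last two terms sum to the required multiple of a GOE matrix $G$ independent of $X_J$. Conditioning on $(X_J,G)$ proves (B).

\medskip\noindent\textbf{Part b: the contamination.} Fix $0<m\le\epsilon$. Partition the indices into a set $W$ of size $wn$, where $w=\delta+2m$, and two sets $H_+,H_-$ of size $(\epsilon-m)n$, which are empty if $m=\epsilon$. Draw a marginal sample on $W$. Fill $H_+$ by (B) using a GOE matrix $G$, and fill $H_-$ by (B) using $-G$. This defines $Z$. Its restriction to each of $W\cup H_+$ and $W\cup H_-$ is a marginal sample, and
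\begin{equation}\label{eq:mirror}
S_{H_+}+S_{H_-}\simeq2M_W .
\end{equation}

Independently of $Z$, choose a uniform sign $\sigma$ and a uniform subset $O\subset W$ of size $mn$. The good points will be those in $J=(W\setminus O)\cup H_\sigma$, a set of size $\alpha n$. Given $(\sigma,O)$, the pair $(Z_J,Z_O)$ is a marginal sample. Consider the joint distribution of $(X_J,X_O,\Sigma)$ obtained by applying (B) with a GOE matrix $G'$ and (A) with $-G'$. Draw $\Sigma$ from its conditional distribution given $(X_J,X_O)=(Z_J,Z_O)$. Then
\begin{equation}\label{eq:U}
\Sigma\simeq U:=(1+t)M_J-tS_O,\qquad t=\sqrt{m/(\alpha+\nu+m)} .
\end{equation}
By (A), given $(\sigma,O)$ the matrix $\Sigma$ has the prior distribution and $Z_J$ is a random sample from $N(0,\Sigma)$. Complete $Z_J$ to a sample $X$ of size $n$ by independent $N(0,\Sigma)$ draws. The conditional distribution of $Z$ given $(X,\Sigma)$ is then an admissible contamination rule.

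\medskip\noindent\textbf{Part c: the Bayes risk.} We have $(\alpha+\nu)M_J=(\nu+w)M_W-mS_O+(\epsilon-m)S_{H_\sigma}$ and $E(S_O|Z)=S_W$. Using \eqref{eq:mirror} and $m/(\alpha+\nu)=t^2/(1-t^2)$,
\[
E(U|Z)\simeq M_W-\frac t{1-t}(S_W-M_W)=I_q+\Big(1-\frac{\nu t}{w(1-t)}\Big)(M_W-I_q).
\]
By (A) and (B) with $J=\emptyset$, in probability,
\[
\frac n{q^2}\|\Sigma-I_q\|^2\to\frac1\nu,\qquad\frac n{q^2}\|M_W-I_q\|^2\to\frac w{\nu(\nu+w)} .
\]
For any marginal sample of size proportional to $n$, the variable $(\sqrt n/q)\|S_J-I_q\|$ is bounded in $L^4$. This follows from the moments of Wishart matrices, the inequality $\|\Sigma-I_q\|\le\|\Sigma\|_{\op}\|\Sigma^{-1}-I_q\|$, and the boundedness of each moment of $\|\Sigma\|_{\op}$ under the prior. So we may take expectations in the limits for $U$ and $E(U|Z)$, which gives
\begin{equation}\label{eq:bayes}
\frac n{q^2}E\|U-E(U|Z)\|^2\to B(m,\nu):=\frac1\nu-\frac w{\nu(\nu+w)}\Big(1-\frac{\nu t}{w(1-t)}\Big)^2 .
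\end{equation}

By (A), $\tr\,\Sigma/q=1+o_P(\sqrt{q/n})$, so the shape matrix $\Sigma_{sh}=q\Sigma/\tr\,\Sigma$ satisfies $\Sigma_{sh}\simeq\Sigma\simeq U$. For $0<\nu'<\nu$, the event $\mathcal E=\{\Sigma_{sh}\in\mathcal C_{\nu'}\}$ has probability tending to one. By projection, we may assume that an estimator takes values in the closure of $\mathcal C_{\nu'}$, a set of diameter $O(q/\sqrt n)$. Uniform integrability then gives
\[
\mathcal R_{\nu'}(\widehat\Sigma)\ge\frac n{q^2}E\{\|\widehat\Sigma-\Sigma_{sh}\|^2\mathbf 1_{\mathcal E}\}=\frac n{q^2}E\|\widehat\Sigma-U\|^2+o(1)\ge B(m,\nu)+o(1).
\]
Letting $\nu\downarrow\nu'$ shows that $B(m,\nu')$ is an asymptotic lower bound over $\mathcal C_{\nu'}$. Since $\mathcal C_{\nu'}\subset\mathcal C_0$, a lower bound over $\mathcal C_0$ is
\[
B(m,0+)=\frac{1+t}{w(1-t)},\qquad t=\sqrt{m/(\alpha+m)} .
\]

For $\epsilon\le1/4$ take $m=\epsilon$, so that $w=1$ and $t=\sqrt{\epsilon/(1+\nu)}$. Then $B(m,\nu)=(1-\epsilon)/(\sqrt{1+\nu}-\sqrt\epsilon)^2$. If $\epsilon(1+\nu)>1$, use the smaller contamination fraction $1/(1+\nu)$, for which this expression equals $1/\nu$. For $\epsilon>1/4$ and $\nu=0$ take $m=\delta^2/(4\epsilon)<\epsilon$. Then $t=\delta$ and $w=\delta/(2\epsilon)$, so $B(m,0+)=2\alpha/\delta$. \qed

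\subsection*{\small\emph{Proof of Theorem \ref{thm:ind}}}
For the lower bound, replace a fixed set of $\epsilon n$ observations by a constant, and let $J$ index the rest. By (A), $\Sigma\simeq U=M_J+G/\sqrt{(\alpha+\nu)n}$ with $G$ independent of $Z$. The argument of Part c above gives the bound $1/(\alpha+\nu)$.

For the upper bound, use the estimator of Section \ref{Sec:cv}. With probability at least $1-\exp(-cn_v)$, at most a fraction $\epsilon'$ of the validation points is bad. The good validation points are independent of $P$. Apply \eqref{eq:ros} with $B=P$, for which $\|P\|_{\op}=1$ and $\|P\|^2\le n$. With probability at least $1-n^{-2}$, the second moment matrix of their projections about $P\theta$ has norm at most $Ca_n^3\le a_n^2$. In that case $\|\widehat\theta-P\theta\|\le Ca_n$. The exceptional events contribute $o(1)$ to the risk, since the squared error is at most $4n$.

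Let $\bar y$ be the mean of the $jn$ good training points, where $j\ge\alpha-o(1)$. The point $(\nu y_0+j\bar y)/(\nu+j)$ lies in the range of $P$, and $E\bar y=\theta$. Therefore
\[
E\|P\theta-\theta\|^2\le E\,\frac{\nu^2\|y_0-\theta\|^2+j\{1+o(1)\}}{(\nu+j)^2}\le\frac1{\alpha+\nu}+o(1).\qed
\]

\subsection*{\small\emph{Proof of Theorem \ref{thm:loc}}}
For the lower bound use the prior $\xi\sim N(0,I_D/(\nu n))$. Let $S_J$ be the sample mean, replace $I_q$ by $0$ and $q^2$ by $D$, and let $G$ be a standard normal vector. Then (A) and (B) hold with equality, and Parts b and c apply without the trace normalization.

For the upper bound put $y(x)=\sqrt{n/D}\,x$, $\theta=\sqrt{n/D}\,\xi$ and $y_0=0$. For fixed $\tau$, the standard bounds on the singular values of a Gaussian matrix and on $\chi^2_n$ variables show that $\|N\|_{\op}\le\tau$ at the true values, with probability at least $1-\exp(-cD)$. Let $\widetilde y$ be the coordinatewise median of the $y(z_i)$. In each coordinate at least $\delta n/2$ good points lie on each side of it, so
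\[
\|\widetilde y-\theta\|^2\le\frac2{\delta n}\sum_i\|y(x_i)-\theta\|^2 .
\]
This is $O(n)$ in $L^2$, and is at most $4n/\delta$ with probability at least $1-\exp(-cD)$. Translate all points by $-\widetilde y$, replace $n-\|\mu\|^2$ in \eqref{eq:gen} by $4n/\delta-\|\mu\|^2$, and return the new origin if the program is infeasible. Data points of norm greater than $n$ may be reset to the origin, since on these events they are outliers. The proof of Theorem \ref{thm:sdp} now applies, and the exceptional events contribute $o(1)$ by the Cauchy--Schwarz inequality. \qed

\subsection*{\small\emph{Proof of Theorem \ref{thm:trim}}}
By Theorem \ref{thm:main}, only the upper bound is needed. The squared error in $\theta$ is at most $4n$, so events of probability $o(1/n)$ may be ignored. We work on the event of Lemma \ref{lem:gram}. Note that $Q$ is the compression of $(\ip{y_i}{y_j}/n)_{i,j\in W}-I$ to the vectors with sum zero. Let $J$ and $O$ be the good and bad indices in the current $W$.

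\medskip\noindent\textbf{Part a:} Let $P_0$ be the projection onto the vectors supported on $J$ with sum zero. By Lemma \ref{lem:gram}, $\|P_0QP_0\|_{\op}\le Ca_n^2$. In Step 3, write $f_0=P_0f$ and $f_1=f-f_0$. Projecting the eigenvalue equation gives
\[
\|Q\|_{\op}\|f_0\|\le Ca_n^2+\|Q\|_{\op}\|f_1\| .
\]
Since $\|Q\|_{\op}>a_n$, it follows that $\|f_1\|^2\ge1/2-Ca_n$. The vector $f_1$ equals $f$ on $O$, is constant on $J$, and has sum zero. Hence $\|f_1\|^2\le(|W|/|J|)\sum_{i\in O}f_i^2$. The deleted point is therefore bad with probability at least $(1/2-Ca_n)|J|/|W|$.

\medskip\noindent\textbf{Part b:} Fix a small $\zeta>0$. Let $x^2=|O|/|W|$ after $sn$ deletions. As long as $x^2\le\epsilon+\zeta$, the probability in Part a is at least $\alpha/2-\zeta$, which exceeds $\epsilon$. By Azuma's maximal inequality, with probability at least $1-\exp(-c\zeta^2n)$,
\begin{equation}\label{eq:az}
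x^2(1-s)\le\epsilon-(\alpha/2-\zeta)s+\zeta/4
\end{equation}
up to and including the first time at which the algorithm stops or $x^2>\epsilon+\zeta$. But \eqref{eq:az} forces $s\le1/2$ and $x^2\le\epsilon+\zeta/2$. So it holds until the algorithm stops.

\medskip\noindent\textbf{Part c:} At termination let $\bar y_W$ and $\bar y_J$ be the two centroids, and let $j=|J|/n=(1-s)(1-x^2)$. The stopping rule gives $\|\bar y_W-\bar y_J\|^2\le(1+a_n)x^2/j$, and Lemma \ref{lem:gram} gives $\|\bar y_J-\theta\|^2\le(1+Ca_n^2)/j$. Thus
\[
\|\bar y_W-\theta\|^2\le\{1+o(1)\}\frac{1+x}{(1-x)(1-s)} .
\]
In the limit $\zeta\to0$, \eqref{eq:az} gives $x\le\sqrt\epsilon$ and $1/(1-s)\le(\alpha-2x^2)/(\alpha-2\epsilon)$. The function $(1+x)(\alpha-2x^2)/(1-x)$ is increasing wherever $\alpha-2x^2\ge2x(1-x^2)$. For $x^2\le\epsilon\le1/8$, the left side of this condition is at least $5/8$ and the right side is at most $7/(8\sqrt2)<5/8$. The maximum is therefore at $x=\sqrt\epsilon$, where the bound equals $C(\epsilon)$. \qed

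\end{document}
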